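# Certifying Hamiltonian Dynamics via Energy Conservation in Static Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian evolution conserves energy. We prove a robust converse. Let $H$ be any few-body qubit Hamiltonian of bounded strength per site. An experimenter prepares product states, applies static on-site fields whose random signs are hidden from the device, and measures single qubits at a random time up to $T$. These operations are trusted. The device is arbitrary: it may be time dependent, nonlocal, and coupled to a quantum memory. At fixed field strength, we show that its process infidelity with $e^{-iHT}$ is at most $O((1+T)^2)$ times the mean-square change of energy, independently of system size. This gives a protocol of polynomial cost that learns $H$, including its scale, and certifies the evolution without classical simulation, time reversal, or gates during the run. If the device has few-body couplings of polynomial strength, the certificate extends to every input. If it has bounded finite-range couplings to initially uncorrelated local environments, then a number of runs independent of system size and polynomial in $T$ certifies spatial averages of local observables for every input.

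---

Quantum simulators are built for sizes and times at which no classical calculation is available, and this is also where their output is hardest to check. Fidelity estimation needs a classical description of the ideal output [1] or specially structured dynamics [2]. Hamiltonian certification [3,4] and error bounds from learned generators [5,6] presuppose a Hamiltonian or Markovian model of the device. Accreditation [7,8] allows much more general noise, but it reverses the evolution with gates inserted during the run. Cryptographic protocols [9] tolerate arbitrary devices at the price of recompiling the computation.

Li, Zou, and Hsieh [10] proposed a simpler diagnostic. They compare local observables before and after a quench and identify $H$ as the conserved combination. The method works at long times, where prediction is impossible. Its stability was derived in Ref. [10] from the eigenstate thermalization hypothesis (ETH), and a polynomial guarantee was later proved for random Hamiltonians and times [11]. Both results assume that the device is a Hamiltonian evolution, and Ref. [11] points out that soundness without this promise is open. Conservation of $H$ alone certifies very little, since a device that does nothing conserves $H$ perfectly.

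In this Letter, we show that two additions turn energy conservation into a complete test: static on-site fields with random signs, and a random stopping time. Any device that passes must implement the target evolution at the correct speed. We need neither ETH nor genericity, so integrable, localized, and symmetric Hamiltonians are all included. Neither addition can be dropped.

A classical antecedent is the theorem of Ge and Marsden [12]: in the absence of other conserved quantities, an energy-conserving symplectic integrator is the exact flow up to a reparametrization of time. The energy and its variance have been used as indicators of Trotter error [13,14], and static fields have been used to learn closed systems [15,16]. Our proofs borrow the superposition over hidden inputs from quantum query lower bounds [17,18], and positive commutators from scattering theory [19].

*The device and the test.*—Consider $L$ qubits, with $D=2^L$, and a target
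$$H=\sum_{\alpha=1}^n c_\alpha\mathcal O_\alpha,\qquad \max_x\sum_{\alpha:\,x\in\operatorname{supp}\mathcal O_\alpha}|c_\alpha|\le1. \tag{1}$$
The $\mathcal O_\alpha$ are distinct nonidentity Pauli strings of size at most $k$. Spatial locality is not required. In each run the experimenter chooses a *key* $z\in\{\pm1\}^{3L}$ and applies the static field
$$B_z=b\sum_{x=1}^L\sum_{a=1}^3 z_{xa}\sigma_x^a,\qquad 0<b\le1. \tag{2}$$
The label $z=0$ means that the field is off. The energy that ought to be conserved is $G_z=H+B_z$.

A *device* consists of an environment $\mathsf E$ of any finite dimension, a unit vector $e\in\mathsf E$, and a piecewise continuous Hamiltonian $K(s)$ acting on the qubits and $\mathsf E$. It produces the isometry
$$i\partial_sW_z=(K(s)+B_z)W_z,\qquad W_z(0)=1\otimes e. \tag{3}$$
Neither $K$ nor $e$ may depend on the key, the input, or the stopping time. They are otherwise unrestricted. In particular, the device may try to discover the key by probing the qubits and then act on what it learns. Preparation, measurement, and the field are trusted.

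We define the *energy drift* by
$$\epsilon_z(s)=\|G_zW_z(s)-W_z(s)G_z\|_2,\qquad \|X\|_2^2=\operatorname{Tr}(X^\dagger X)/D. \tag{4}$$
Its square is the mean-square change of $G_z$ for a maximally mixed input. It vanishes if $\langle G_z\rangle$ and $\langle G_z^2\rangle$ are conserved for all product inputs. These are the first two of the generalized conservation laws of Ref. [10].

In a test run, the field is off with probability $1/2$, and otherwise the key is uniform. Independently, the stopping time $s$ equals $T$ with probability $1/2$, and otherwise it is uniform in $[0,T]$. We write $\Delta^2$ for the mean of $\epsilon_z(s)^2$ over these choices.

*Energy conservation fixes the dynamics.*—Let $F_z(t)$ be the entanglement fidelity between the channel of the device and $e^{-iG_zt}$. Our main result (Theorem 1) is that every device satisfies
$$1-F_0(T)\le C_k\,\frac{(1+T)^2}{b^2}\,\Delta^2. \tag{5}$$
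Here and below, $C_k$ denotes a constant that depends only on $k$. The left side concerns the run with the field *off*, which is the simulation one actually wants.

The mechanism is easiest to see when the drift vanishes. The error operator $Y_z=W_ze^{iG_zs}$ obeys
$$i\partial_sY_z=(K-H)Y_z+[G_z,Y_z]. \tag{6}$$
The key enters only through the last term, whose norm is exactly the drift. An energy-conserving device therefore makes the *same* error for every key. This common error commutes with every $G_z$, hence with every $\sigma_x^a$, so it acts trivially on the qubits. The quantitative bound is proved in the Supplemental Material.

Conversely, $\epsilon_z\le8L\sqrt{1-F_z}$, so a sufficiently accurate device passes the test.

*Certified tomography.*—The drift can be measured with single-qubit operations. Prepare each qubit in a uniformly random Pauli eigenstate, giving a product state $\psi$. At time $s$, measure each qubit in a uniformly random Pauli basis, with outcome $\phi$. For $A=\sum_Pa_PP$, put $\check A(\psi)=\sum_Pa_P3^{|P|}\langle\psi|P|\psi\rangle$, where $|P|$ is the size of the string. Then
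$$X=\check{(G_z^2)}(\phi)-2\check G_z(\phi)\check G_z(\psi)+\|G_z\|_2^2 \tag{7}$$
has mean $\epsilon_z(s)^2$.

The experiment does not depend on $H$, and $\Delta^2$ is a convex quadratic function of the couplings. We can therefore fit $H$ to the data and use the residual as the certificate (Theorem 2). For fixed $k$ and $b$, resolving an infidelity $\varepsilon$ in Eq. (5) takes $O(L^4(1+T)^4\varepsilon^{-2}\log 2n)$ runs and polynomial classical time. A wrong ansatz, a drifting coupling, or a hidden bath can weaken the certificate, but cannot invalidate it.

If the device really is a closed system of the form (1) and $T\ge1$, the fit recovers its couplings, including their scale and sign. The curvature of $\Delta^2$ is then at least $b^2/C_k$, uniformly in $H$, $L$, and $T$. This plays the role of the gap that Ref. [10] estimated from ETH.

*Arbitrary initial states.*—Entanglement fidelity describes typical inputs, whereas experiments start from particular ones. A mild physical promise closes this gap. Suppose that $K(s)-H$ acts on the qubits through a fixed set of $m$ nonidentity Pauli strings, which need not be known. Suppose also that this coupling and $H$ have norm at most $\Lambda$. The environment and its internal dynamics remain arbitrary. Then the field-free channel $\mathcal E_T$ satisfies (Theorem 3)
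$$\big\|\mathcal E_T-e^{-iHT}(\cdot)e^{iHT}\big\|_\diamond\le C_k\sqrt m\,(1+\Lambda T)^2\,\frac{1+T}{b}\,\Delta. \tag{8}$$
For few-body couplings of polynomial strength, random product inputs thus certify the output for *every* input at polynomial cost.

*Stability against extensive noise.*—A large simulator with a fixed noise level has negligible global fidelity, although its local observables may be accurate [20]. We can certify these too. Consider a lattice in fixed dimension with an environment at each site, initially in a product state. Let $H$ and $K(s)$ have finite range and bounded strength.

Such noise can shift the mean energy extensively, so the right statistic is the *variance* $\kappa(s)$ of the energy change under a uniform key. Define
$$\eta^2=\frac1{LT}\int_0^T\kappa(s)\,ds. \tag{9}$$
For every input and every family of bounded finite-range observables $O_x$, the field-free run obeys (Theorem 4)
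$$\frac1L\sum_x\big|\langle O_x\rangle_{\rm device}-\langle O_x\rangle_{\rm ideal}\big|\le C(1+T)^C\eta^{1/16}, \tag{10}$$
where $C$ is independent of $L$. The number of runs needed to estimate $\eta$ is independent of $L$ and polynomial in $T$. Bounded local noise of strength $\gamma$ gives $\eta\le C(1+T)^C\gamma$, so the tolerated noise level is also independent of $L$. No Markov property or smoothness in time is assumed.

*Necessity of the assumptions.*—Without the fields, $K=0$ passes for every $H$. Without intermediate stopping times, a device can rapidly swap the input into its memory and swap it back just before $T$. Its final drift is then arbitrarily small for every key.

For the remaining examples, take $H=0$ and a constant $K$ with no environment. Conservation of $K+B_z$ gives $\Delta\le2\|K\|_2$. With $K=\theta\sigma_1^1$ we have $1-F_0(T)=\sin^2\theta T$, so the factor $T^2$ in Eq. (5) is optimal. With $K=(\pi/T)|0\cdots0\rangle\langle0\cdots0|$, the drift is exponentially small in $L$ while the diamond distance is maximal. Some promise is therefore needed for Eq. (8).

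*Summary.*—Given trusted single-qubit preparation, measurement, and hidden static fields, energy conservation at random times certifies a many-body evolution. The fidelity certificate holds for arbitrary devices. It extends to all inputs for few-body devices of polynomial strength, and it has a size-independent counterpart for bounded local devices. Apart from the power of $T$ in Eq. (5), we have not optimized the exponents, and reducing them will matter for experiments.

---

# Supplemental Material

## I. Arbitrary devices

### A. Notation and statement

Every linear map $X$ from the qubits to the qubits and $\mathsf E$ has a unique expansion $X=\sum_PP\otimes x_P$ over Pauli strings, with $x_P\in\mathsf E$. We have $\|X\|_2^2=\sum_P\|x_P\|^2$. A prime denotes the part with $P\neq I$.

For $Y_z=W_ze^{iG_zs}$, the entanglement fidelity is the squared norm of the identity component. Hence
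$$1-F_z=\|Y_z'\|_2^2,\qquad \epsilon_z=\|[G_z,Y_z]\|_2=\|[G_z,Y_z']\|_2 .$$
Since $\|G_z\|\le4L$, this proves the converse bound quoted in the main text.

From now on $\mathbb E_z$ is the average over uniform $z\in\{\pm1\}^{3L}$. We set $\epsilon(s)^2=\mathbb E_z\epsilon_z(s)^2$ and $\Omega(s)=K(s)-H$. The definition of $\Delta$ and the Cauchy–Schwarz inequality give
$$\epsilon(T)\le2\Delta,\qquad \int_0^T\epsilon\le2T\Delta,\qquad\int_0^T\epsilon_0\le2T\Delta. \tag{S1}$$

**Theorem 1.** *Let $H$ satisfy Eq. (1), and let $0<b\le1$. For every device of the form (3) and every $t\ge0$,*
$$\sqrt{\mathbb E_z(1-F_z(t))}\le\frac{C_k}{b}\Big(\epsilon(t)+\int_0^t\epsilon\Big), \tag{S2}$$
$$\sqrt{1-F_0(t)}\le\frac{C_k}{b}\Big(\epsilon(t)+\int_0^t\epsilon\Big)+\int_0^t\epsilon_0. \tag{S3}$$
*In particular, Eq. (5) holds.*

The constants depend on neither $\dim\mathsf E$ nor $\|K\|$. The theorem therefore passes to limits of devices, such as instantaneous gates and Markovian noise.

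### B. Independence of the key

Let $V$ solve $i\partial_sV=\Omega V$ with $V(0)=1\otimes e$.

**Lemma 1.** *For every key, including $z=0$, we have $\|Y_z(t)-V(t)\|_2\le\int_0^t\epsilon_z$.*

*Proof.* By Eq. (3), $i\partial_sY_z=(K+B_z)Y_z-Y_zG_z$, which is Eq. (6). If $\mathcal V(t,s)$ is the unitary propagator of $\Omega$, then
$$Y_z(t)-V(t)=-i\int_0^t\mathcal V(t,s)[G_z,Y_z(s)]\,ds .$$
Left multiplication by a unitary preserves $\|\cdot\|_2$. ∎

### C. A positive commutator

We regard $Y=(Y_z)_{z\in\{\pm1\}^{3L}}$ as a unit vector in the Hilbert space with inner product
$$\langle X,\tilde X\rangle=\mathbb E_z\operatorname{Tr}(X_z^\dagger\tilde X_z)/D .$$
Write $j=(x,a)$ and $\sigma_j=\sigma_x^a$. We use three kinds of self-adjoint operators on this space.

* **Key operators.** The operator $\tau_j^3$ multiplies by $z_j$, $\tau_j^1$ flips $z_j$, and $\tau_j^2=i\tau_j^1\tau_j^3$. They obey the Pauli algebra. Put $q_j=(1-\tau_j^1)/2$ and $N=\sum_jq_j$. The projector $\Gamma=\prod_j(1-q_j)$ averages over the key.
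* **Size operators.** The projector $\pi_x$ selects strings that are nontrivial at $x$, and $w=\sum_x\pi_x$ is the size. For a set of sites $S$, the projector $\Pi_S$ selects strings that are nontrivial on $S$. Thus $\Pi_S\le\sum_{x\in S}\pi_x$.
* **Commutators.** For a Hermitian qubit operator $A$, let $\operatorname{ad}_AX=AX-XA$, and put $a_j=\operatorname{ad}_{\sigma_j}$. Each $a_j$ has norm $2$ and commutes with every $\pi_x$. Moreover, $\sum_ja_j^2=8w$.

Define
$$\mathcal G=\operatorname{ad}_H+b\sum_j\tau_j^3a_j,\qquad \mathcal J=\sum_j\tau_j^2a_j .$$
Then $\|\mathcal GY(s)\|=\epsilon(s)$. Both operators annihilate the subspace $w=0$, so they preserve its complement $w\ge1$.

Let $\mathcal G_j=\mathcal G-b\tau_j^3a_j$ and $\mathcal B_j=i[\mathcal G_j,a_j]$. These commute with $\tau_j^1,\tau_j^2,\tau_j^3$. Using $i[\tau_j^3,\tau_j^2]=2\tau_j^1$, we obtain
$$i[\mathcal G,\mathcal J]=2b\sum_j\tau_j^1a_j^2+\sum_j\tau_j^2\mathcal B_j. \tag{S4}$$
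Since $(1-q_j)\tau_j^2(1-q_j)=0$, it follows that
$$\Gamma\, i[\mathcal G,\mathcal J]\,\Gamma=16b\,w\,\Gamma. \tag{S5}$$
The commutator is thus positive on vectors that are independent of the key and have $w\ge1$. The next lemma removes the dependence on $L$.

**Lemma 2.** *Let $\mathcal S=\sum_\beta\mathcal S_\beta$. Suppose that for each $\beta$ there is a set $S_\beta$ of at most $k$ sites such that $\mathcal S_\beta=\Pi_{S_\beta}\mathcal S_\beta\Pi_{S_\beta}$, and that $\mathcal S_\beta$ commutes with $\pi_x$ for $x\notin S_\beta$. If $\sum_{\beta:\,x\in S_\beta}\|\mathcal S_\beta\|\le h$ for all $x$, then $\|\mathcal Sw^{-1}\|\le2k^{3/2}h$ on the subspace $w\ge1$.*

*Proof.* By Cauchy–Schwarz,
$$|\langle X,\mathcal S\tilde X\rangle|\le\sum_\beta\|\mathcal S_\beta\|\,\|\Pi_{S_\beta}X\|\,\|\Pi_{S_\beta}\tilde X\|\le h\,\|w^{1/2}X\|\,\|w^{1/2}\tilde X\| .$$
Each term changes the size by some $\ell$ with $|\ell|\le k-1$. The block of $\mathcal Sw^{-1}$ from size $l\ge1$ to size $l+\ell$ has norm at most $h\sqrt{(l+\ell)/l}\le h\sqrt k$. For fixed $\ell$, these blocks have orthogonal domains and orthogonal ranges. Summing over $\ell$ proves the lemma. ∎

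If $A$ is supported on $S$, then $\operatorname{ad}_A$ has the form required of a single term. By Eq. (1) and $b\le1$, the lemma applies with $h=O(k)$ to each of the following operators:

* $\mathcal G$ itself;
* $[\mathcal G,w]=\sum_\alpha c_\alpha[\operatorname{ad}_{\mathcal O_\alpha},\sum_{x\in\operatorname{supp}\mathcal O_\alpha}\pi_x]$;
* the right side of Eq. (S4), because $[\operatorname{ad}_A,a_j]=\operatorname{ad}_{[A,\sigma_j]}$ and each term of $G_z$ fails to commute with at most $2k$ of the $\sigma_j$.

### D. Proof of Theorem 1

We work on the subspace $w\ge1$. The operator $\mathcal J$ commutes with $w$ and satisfies $\pm\mathcal J\le6w$. Hence $\mathcal A=\mathcal Jw^{-1}$ is self-adjoint with $\|\mathcal A\|\le6$. Put
$$\mathcal R=i[\mathcal G,\mathcal A]=i[\mathcal G,\mathcal J]w^{-1}-\mathcal A\;i[\mathcal G,w]w^{-1}.$$
Lemma 2 gives $\|\mathcal R\|\le C_k$. The operator $[\mathcal G,w]w^{-1}$ commutes with $\Gamma$, and $\Gamma\mathcal A\Gamma=0$. Together with Eq. (S5), this yields $\Gamma\mathcal R\Gamma=16b\,\Gamma$.

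Let $y=Y'(t)$, so that $\|y\|^2=\mathbb E_z(1-F_z(t))$ and $\|\mathcal Gy\|=\epsilon(t)$. Write $y=y_0+y_1$ with $y_0=\Gamma y$. Since $V$ is independent of the key, Lemma 1 and Minkowski's inequality give
$$\|y_1\|\le\|Y(t)-V(t)\|\le\int_0^t\epsilon .$$
Now
$$16b\|y_0\|^2=\langle y,\mathcal Ry\rangle-\langle y_1,\mathcal Ry\rangle-\langle y_0,\mathcal Ry_1\rangle\le12\,\epsilon(t)\|y\|+2C_k\|y_1\|\|y\| .$$
Dividing by $16b$ and adding $\|y_1\|^2\le\|y_1\|\|y\|$ proves Eq. (S2).

The triangle inequality then gives, with a larger constant,
$$\|V'(t)\|_2\le\frac{C_k}{b}\Big(\epsilon(t)+\int_0^t\epsilon\Big). \tag{S6}$$
Lemma 1 with $z=0$ now proves Eq. (S3), and Eq. (S1) gives Eq. (5). ∎

## II. Certified tomography

Fix the strings $\mathcal O_\alpha$. Let $\mathcal C$ be the polytope of couplings allowed by Eq. (1), and let $\Delta(c)$ be the drift computed with the target $H_c=\sum_\alpha c_\alpha\mathcal O_\alpha$.

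**Theorem 2.** *Let $\xi,\delta\in(0,1)$. Given $C_kL^4\xi^{-2}\log(2n/\delta)$ independent test runs of any device, a polynomial-time classical algorithm outputs $\hat c\in\mathcal C$ and a number $\hat\Delta$ such that, with probability at least $1-\delta$,*
$$\Delta(\hat c)^2\le\hat\Delta^2\le\min_{c\in\mathcal C}\Delta(c)^2+\xi .$$
*In particular, Eq. (5) holds for $H_{\hat c}$ with $\hat\Delta$ in place of $\Delta$. The same is true for a prescribed target, with $\mathcal C$ replaced by a single point.*

*If in addition $K=H_c$ for some $c\in\mathcal C$ and $T\ge1$, then $\|\hat c-c\|_{\ell^2}\le C_k\sqrt\xi/b$ on the same event.*

### A. Measuring and minimizing the drift

Random products of Pauli eigenstates satisfy $\mathbb E\langle P\rangle_\psi\langle Q\rangle_\psi=3^{-|P|}\delta_{PQ}$ [10]. Therefore $\mathbb E[\check A(\psi)|\psi\rangle\langle\psi|]=A/D$. Also, $\check A(\phi)$ is the classical-shadow estimator [21], whose mean is the expectation of $A$ in the measured state. For given $z$ and $s$, the score (7) therefore has mean
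$$\frac1D\operatorname{Tr}\big(W_z^\dagger G_z^2W_z-2W_z^\dagger G_zW_zG_z+G_z^2\big)=\epsilon_z(s)^2 .$$

The score is a quadratic polynomial in $c$. Its quadratic, linear, and constant coefficients are bounded by $C_k$, $C_kL$, and $C_kL^2$, respectively. Put $\xi_1=\xi/20$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ their sample means have errors at most $\xi_1/L^2$, $\xi_1/L$, and $\xi_1$, respectively.

The true quadratic part is a Gram matrix. On this event, a semidefinite program therefore finds a positive semidefinite matrix within entrywise distance $2\xi_1/L^2$ of the sample one. Let $Q(c)$ be the resulting convex polynomial. Since $\|c\|_{\ell^1}\le L$ on $\mathcal C$,
$$|Q(c)-\Delta(c)^2|\le5\xi_1\qquad\text{for all }c\in\mathcal C .$$
Let $\hat c$ minimize $Q$ over $\mathcal C$ to within $\xi_1$, and set $\hat\Delta^2=Q(\hat c)+5\xi_1$. This proves the first part of Theorem 2.

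Independence of the runs is not essential here. If each run uses fresh settings, then conditionally on the earlier runs it is again described by a device, after purifying the environment. Azuma's inequality replaces Hoeffding's, and the certificate then bounds the infidelity averaged over the runs.

### B. The gap for a closed system

Let $K=H_c$, and form $G_z$ and $\mathcal G$ from $H_c$. Put $A=H_{\hat c}-H_c$, so that $\|A\|_2=\|\hat c-c\|_{\ell^2}$. Let $\nu$ be the spectral measure of $\mathcal G$ in the key-independent vector $A$. The squared drift of the candidate, averaged over keys, is
$$\|(e^{is\mathcal G}-1)A\|^2=2\int(1-\cos\omega s)\,d\nu .$$
Using $1-\sin\theta/\theta\ge\min(1,\theta^2)/7$, $T\ge1$, and Cauchy–Schwarz, we find
$$\Delta(\hat c)^2\ge\frac1{14}\int\frac{\omega^2\,d\nu}{1+\omega^2}\ge\frac1{14}\,\frac{\|\mathcal GA\|^4}{\|\mathcal GA\|^2+\|\mathcal G^2A\|^2}.$$
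Averaging over the signs gives
$$\|\mathcal GA\|^2=\|[H_c,A]\|_2^2+8b^2\langle A,wA\rangle\ge8b^2\|A\|_2^2 .$$
The vector $\mathcal GA$ contains only strings of size less than $2k$, so Lemma 2 gives $\|\mathcal G^2A\|\le C_k\|\mathcal GA\|$. Thus $\Delta(\hat c)^2\ge b^2\|\hat c-c\|_{\ell^2}^2/C_k$. Since $\Delta(c)=0$, we also have $\Delta(\hat c)^2\le\xi$. This completes the proof of Theorem 2. ∎

## III. Arbitrary initial states

**Theorem 3.** *In the setting of Theorem 1, suppose that for $0\le s\le T$*
$$\Omega(s)=1\otimes\Omega_I(s)+\sum_{P\in\mathcal P}P\otimes\Omega_P(s),$$
*where $\mathcal P$ is a set of $m\ge1$ nonidentity strings. Suppose that $H$ and the sum over $\mathcal P$ have operator norm at most $\Lambda$. Then Eq. (8) holds.*

*Proof.* Pass to the interaction picture of $\Omega_I$. This changes neither the channels nor the hypotheses, so we may take $\Omega_I=0$. Then $\|\Omega\|\le\Lambda$ and $\|K\|\le2\Lambda$.

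Write $V=1\otimes v+V'$ and $\theta(s)=\|V'(s)\|_2$. By Eqs. (S1) and (S6),
$$\theta(T)\le\Theta,\qquad\int_0^T\theta\le T\Theta,\qquad\Theta=C_k(1+T)\Delta/b .$$
Define $\Xi(s)=\int_0^s\Omega(s')(1\otimes v(s'))\,ds'$. The identity and nonidentity parts of the equation for $V$ give
$$\|\dot v\|\le\Lambda\theta,\qquad V'(s)=-i\,\Xi(s)-i\int_0^s(\Omega V')' .$$
Only the $m$ strings in $\mathcal P$ occur in $\Xi$. Its *operator* norm therefore obeys
$$\|\Xi(s)\|\le\sqrt m\,\|\Xi(s)\|_2\le\sqrt m\,\big(\theta(s)+\Lambda T\Theta\big).$$

Let $\mathcal W(T,s)$ be the propagator of $K$, and let $U(s)=e^{-iHs}$. Then
$$\partial_s\big[\mathcal W(T,s)(U\otimes v)\big]=\mathcal W(T,s)\big[i\,\dot\Xi\,U+U\otimes\dot v\big].$$
Integrate from $0$ to $T$, treating the first term by parts. This gives
$$\|W_0(T)-U(T)\otimes v(T)\|\le\|\Xi(T)\|+3\Lambda\int_0^T\|\Xi\|+\Lambda T\Theta\le4\sqrt m\,(1+\Lambda T)^2\Theta .$$
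Replacing $v(T)$ by a nearest unit vector at most doubles this distance, because $W_0$ is an isometry. Finally, the diamond distance between two channels is at most twice the operator distance between their dilations. ∎

## IV. Local devices

### A. Statement

Let the $L$ sites lie in $\mathbb Z^d$, and let the terms of $H$ have diameter at most $r$. We call a device *local* if the following two conditions hold.

* The environment is $\mathsf E=\bigotimes_x\mathsf E_x$, with initial state $e=\bigotimes_xe_x$.
* $K(s)$ is a sum of terms of diameter at most $r$, and the norms of the terms touching any one site sum to at most $J$.

In this section $C$ depends only on $d,r,J,b$. The notation $a\lesssim a'$ means $a\le C(1+T)^Ca'$. The mean and variance of the energy change are
$$\mu(s)=\langle Y,\mathcal GY\rangle=\mathbb E_z\operatorname{Tr}(W_z^\dagger G_zW_z)/D,\qquad\kappa(s)=\epsilon(s)^2-\mu(s)^2,$$
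and $\eta$ is defined by Eq. (9).

**Theorem 4.** *Let $H$ satisfy Eq. (1) and have range $r$, and let the device be local.*

*(i) Equation (10) holds for the field-free run at time $T$, for every input and all qubit observables $O_x$ of norm at most $1$ supported within distance $r$ of $x$.*

*(ii) Suppose that $K=H+K_{\mathsf E}(s)+\gamma K_1(s)$ with $0\le\gamma\le1$, where $K_{\mathsf E}$ acts only on the environment and $K_{\mathsf E},K_1$ obey the range and strength bounds above. Then $\eta\lesssim\gamma$.*

*(iii) For $\xi,\delta\in(0,1)$, the quantity $\eta^2$ can be estimated to accuracy $\xi$, with failure probability at most $\delta$, from $C(1+T)^C\xi^{-2}\log(2/\delta)$ independent runs.*

### B. Quasilocal operators

An operator is *quasilocal at $x$* if it equals $\sum_{\ell\ge0}M_\ell$, where $M_\ell$ is supported within distance $\ell$ of $x$ and $\|M_\ell\|\le Re^{-\ell/R}$ for some $1\le R\lesssim1$. A sum of one such operator for each site, with a common $R$, is *extensive*. Products and time integrals of operators quasilocal at $x$ are quasilocal at $x$.

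We use the following four facts. Each is applied a bounded number of times in succession, so $R$ stays polynomial in $1+T$.

**(a)** *Evolution for time at most $T$ under a bounded finite-range Hamiltonian preserves both classes.*

This follows from the Lieb–Robinson bound [22,23], which allows time dependence. The evolution of an operator $M$ supported on $S$ lies within $C|S|\|M\|e^{CT-\ell}$ of an operator of norm at most $\|M\|$ supported within distance $\ell$ of $S$. The constants do not depend on the local dimensions. Take successive differences in $\ell$, and use $\min(1,e^{CT-\ell})\le e^{1-\ell/(1+CT)}$.

**(b)** *If $A$ is quasilocal at $x$ and $M=\sum_yM_y$ is extensive, then $[A,M]$ is quasilocal at $x$. Moreover, $\sum_y\|[A,M_y]\|^{p}\lesssim1$ for $p=1/2$ and $p=1$.*

Indeed, pieces of radii $\ell$ and $\ell'$ commute unless $|x-y|\le\ell+\ell'$.

**(c)** *In a product state, the second and fourth central moments of a Hermitian extensive operator are $\lesssim L$ and $\lesssim L^2$, respectively.*

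To see this, center each piece and expand. A term vanishes if one of its balls meets none of the others. The remaining terms form one connected cluster for the second moment, and at most two for the fourth. Summing the positions and radii in a cluster gives a factor $\lesssim L$.

**(d)** *Let $\Phi=\bigotimes_x\Phi_x$ and $\Psi$ be unit vectors, and put $p_x=\langle1-|\Phi_x\rangle\langle\Phi_x|\rangle_\Psi$. Every extensive $M$ satisfies*
$$|\langle M\rangle_\Psi-\langle M\rangle_\Phi|\lesssim\Big(L\sum_xp_x\Big)^{1/2}.$$

On a ball $S$, the two reduced states have fidelity at least $1-\sum_{x\in S}p_x$. Their difference thus has trace norm at most $2\sum_{x\in S}\sqrt{p_x}$. Sum over the pieces of $M$ and apply Cauchy–Schwarz.

### C. Soundness

We prove part (i), and may assume $\eta\le1$. The Hilbert space of Sec. I C is a tensor product over sites. The factor at $x$ consists of three key qubits, the $2\times2$ matrices, and $\mathsf E_x$. The vector $\Phi=Y(0)$ is a product vector. By Eq. (6), $Y$ evolves under the bounded finite-range Hamiltonian $\Omega+\mathcal G$, where $\Omega$ acts by left multiplication. Facts (a) and (c) show that $N$ and $\mathcal J$ have variance $\lesssim L$ in $Y(s)$.

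*Step 1: few key qubits are disturbed.* The operator $\Omega$ commutes with $N$, and the variance of $\mathcal G$ is $\kappa$. The uncertainty relation gives
$$|\partial_s\langle N\rangle|=|\langle[\mathcal G,N]\rangle|\lesssim\sqrt{L\kappa(s)} .$$
Thus $\langle N\rangle\lesssim\eta L$ at all times up to $T$.

*Step 2: few sites carry an error.* Take the expectation of Eq. (S4). The left side is $\lesssim\sqrt{L\kappa}$ by the uncertainty relation. The first term on the right is at least $16b(\langle w\rangle-\langle N\rangle)$.

For the second term, use $\tau_j^2=q_j\tau_j^2+\tau_j^2q_j$ to obtain $|\langle\tau_j^2\mathcal B_j\rangle|\le2\|q_jY\|\|\mathcal B_jY\|$. The operator $\mathcal B_j$ has norm at most $C$ and annihilates strings that are trivial within distance $r$ of its site. The sum over $j$ is therefore at most $C\sqrt{\langle N\rangle\langle w\rangle}$. We conclude that
$$\langle w\rangle\lesssim\sqrt{L\kappa(s)}+\langle N\rangle,\qquad\text{and hence}\qquad\int_0^T\langle w\rangle\,ds\lesssim\eta L. \tag{S7}$$
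Initially $\langle w\rangle=0$, and $|\partial_s\langle w\rangle|\le CL$. Integrating $\partial_s\langle w\rangle^2$ gives $\langle w\rangle\lesssim\eta^{1/2}L$ at all times up to $T$.

*Step 3: the environment evolves almost on its own.* Expand $\Omega=\sum_PP\otimes\Omega_P$. Here $\Omega_I$ is a bounded finite-range Hamiltonian on $\mathsf E$, and we denote its propagator by $u(s)$. From now on, sums over $P$ run over the nonidentity strings. At most $C$ of them touch any site, and each $\Omega_P$ is bounded and supported near $P$.

Put $\tilde\Omega_P=u^\dagger\Omega_Pu$ and $\tilde Y=u^\dagger Y$. Then $\tilde Y$ evolves under the extensive operator
$$\mathcal K(s)=\sum_PP\otimes\tilde\Omega_P(s)+\mathcal G .$$
Let $\Pi_P=\Pi_{\operatorname{supp}P}$. Left multiplication by $P$ satisfies $(1-\Pi_P)P(1-\Pi_P)=0$. Therefore $|\langle P\otimes A\rangle_{\tilde Y}|\le2\|A\|\|\Pi_PY\|$ for every operator $A$ on $\mathsf E$. For $N_{\mathsf E}=\sum_x(1-|e_x\rangle\langle e_x|)$, fact (b) now gives
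$$|\partial_s\langle N_{\mathsf E}\rangle_{\tilde Y}|\lesssim\sum_P\|\Pi_PY\|\lesssim\sqrt{L\langle w\rangle}.$$
By Eq. (S7), $\langle N_{\mathsf E}\rangle_{\tilde Y}\lesssim\eta^{1/2}L$.

The unitary $u$ commutes with $N$ and $w$, and $\sum_x(1-|\Phi_x\rangle\langle\Phi_x|)\le N+w+N_{\mathsf E}$. Fact (d) thus yields
$$|\langle M\rangle_{\tilde Y(s)}-\langle M\rangle_\Phi|\lesssim\eta^{1/4}L \tag{S8}$$
for every extensive $M$ and every $s\le T$.

*Step 4: the integrated error couplings are small.* Define
$$\Xi_P(t)=\int_0^t\tilde\Omega_P(s)\,ds,\qquad f_P(t)=\Xi_P(t)e .$$
Each $\Xi_P$ is Hermitian and quasilocal. Let $m_P=i(|I\rangle\langle P|-|P\rangle\langle I|)$ act on the matrix factors in $\operatorname{supp}P$. Fix $t\le T$, and consider the Hermitian extensive operator $M=\sum_Pm_P\otimes\Xi_P(t)$. Since $\mathcal G\Phi=0$,
$$M\Phi=-i\sum_PP\otimes f_P(t),\qquad\mathcal K(s)\Phi=\sum_PP\otimes\dot f_P(s).$$
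It follows that
$$\int_0^t\langle i[\mathcal K(s),M]\rangle_\Phi\,ds=2\sum_P\|f_P(t)\|^2 .$$
With $\tilde Y(s)$ in place of $\Phi$, the same integral equals $\langle M\rangle_{\tilde Y(t)}-\langle M\rangle_\Phi$. Applying Eq. (S8) to $M$ and to $i[\mathcal K(s),M]$ gives
$$\sum_P\|f_P(t)\|^2\lesssim\eta^{1/4}L. \tag{S9}$$
The left side refers to neither the key nor the input.

*Step 5: arbitrary inputs.* Return to the physical system with the field off. Put $O=\sum_x\pm O_x$, with arbitrary signs. Let $\mathcal W(T,s)$ be the propagator of $K$, let $U(s)=e^{-iHs}\otimes u(s)$, and define
$$O(s)=U(s)^\dagger\mathcal W(T,s)^\dagger O\,\mathcal W(T,s)U(s),\qquad P(s)=e^{iHs}Pe^{-iHs}.$$
For any input $\psi$, the expectations of $O(0)$ and $O(T)$ in $\psi\otimes e$ are the device value and the ideal value, respectively. Moreover,
$$\dot O(s)=-i\sum_P[P(s)\otimes\dot\Xi_P(s),O(s)] .$$
Both $O(s)$ and $\dot O(s)$ are extensive, by (a) and (b). Integration by parts gives
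$$\langle O(0)-O(T)\rangle=i\sum_P\Big(\langle[P\otimes\Xi_P,O]\rangle\big|_{s=T}-\int_0^T\big\langle[\dot P\otimes\Xi_P,O]+[P\otimes\Xi_P,\dot O]\big\rangle\,ds\Big).$$

Every term has the form $\langle[A\otimes\Xi_P,M]\rangle$, where $A$ is a qubit operator quasilocal near $P$ and $M=\sum_yM_y$ is extensive. Letting $\Xi_P$ act on $e$, we find
$$|\langle[A\otimes\Xi_P,M_y]\rangle|\le\min\big\{2\|A\|\|M_y\|\|f_P\|,\ \|[A\otimes\Xi_P,M_y]\|\big\}.$$
Bound the minimum by the geometric mean and sum over $y$ using (b). The result is $\lesssim\|f_P\|^{1/2}$. By Hölder's inequality and Eq. (S9),
$$|\langle O(0)-O(T)\rangle|\lesssim\sup_{s\le T}\sum_P\|f_P(s)\|^{1/2}\lesssim\eta^{1/16}L .$$
Mixed inputs follow by linearity. Choosing the signs appropriately gives Eq. (10). ∎

### D. Tolerance and number of runs

*Proof of (ii).* Let $\mathcal G(t)$ be the Heisenberg evolution of $\mathcal G$ under $\Omega+\mathcal G$. Since $[K_{\mathsf E},\mathcal G]=0$, the difference $\mathcal G(t)-\mathcal G$ is the time integral of the evolved operator $i\gamma[K_1,\mathcal G]$. It is therefore $\gamma$ times an extensive operator. As $\mathcal G\Phi=0$, its variance in $\Phi$ equals $\kappa(t)$. Fact (c) gives $\kappa(t)\lesssim\gamma^2L$. ∎

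*Proof of (iii).* Abbreviate $g=\check G_z(\phi)$ and $g'=\check G_z(\psi)$. The score (7) can be written as
$$X=g^2-2gg'+\zeta,\qquad\zeta=\check{(G_z^2)}(\phi)-g^2+\|G_z\|_2^2 .$$
Pairs of strings with disjoint supports cancel in $\zeta$, so $|\zeta|\le CL$.

Draw $s$ uniformly from $[0,T]$. Perform two independent runs that stop at $s$, each with its own uniform key, and form
$$\tilde X=\tfrac12(g_1-g_2)^2-(g_1-g_2)(g_1'-g_2')+\tfrac12(\zeta_1+\zeta_2).$$
Given $s$, we have $\mathbb Eg=\mu(s)$ and $\mathbb Eg'=0$. Hence $\tilde X$ has conditional mean $\epsilon(s)^2-\mu(s)^2=\kappa(s)$, and $\mathbb E\tilde X=\eta^2L$.

To bound its variance, store the key and the measurement bases in registers at their sites, and note that the average input is maximally mixed. Then $g$ is distributed as the outcome of measuring a bounded finite-range sum, in a product state evolved for time $s$ by a bounded finite-range Hamiltonian. By (a) and (c), its fourth central moment is $\lesssim L^2$. The variable $g'$ has the distribution that $g$ has at $s=0$, so it obeys the same bound.

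The means cancel in $g_1-g_2$ and $g_1'-g_2'$. Therefore $\mathbb E(\tilde X/L)^2\lesssim1$, and a median of means gives the stated number of runs. ∎
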